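# BEYOND $d\gg4^b$: CODEBOOK CURVATURE REPLACES DITHER IN RANDOMIZED HADAMARD QUANTIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Two randomized Hadamard transforms (two-RHT) followed by a $b$-bit Lloyd–Max quantizer match the distortion of a Haar rotation when the dimension $d$ is much larger than $4^b$. The condition looks necessary: a rotated coordinate can lie on a lattice of spacing $2/\sqrt d$, and computed relative gaps grow like $4^b/d$. We prove that it is not. With no dither, and uniformly over unit inputs, the relative gap tends to zero for all $b\le(\log d)^{3/2-\varepsilon}$, even when the lattice misses almost every cell.

Around $4^b\asymp d$ the worst gap peaks at order exactly $d^{-1/6}$. With $\sqrt{3\pi d/2}$ levels, a basis input has relative gap asymptotic to $1.10\,d^{-1/6}$. Some limit on $b$ is needed, because at very high rate Lloyd–Max loses a factor approaching 3. An explicit deterministic codebook removes the limit: it is within a factor $1+O(d^{-1/6})$ of the Haar optimum at every bit-width. The main tool bounds the mean of an oscillating function of any Rademacher sum by its sums along arithmetic progressions, so that the estimates of van der Corput and Vinogradov apply to every input.

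## 1 Introduction

EDEN (Vargaftik et al., 2022) and TurboQuant (Zandieh et al., 2026) rotate a vector at random and round each coordinate with a Lloyd–Max codebook. Anonymous (2027) shows that replacing the Haar rotation by the two-RHT changes the distortion by $O(B/d)$, where $B$ is the largest centroid. The distortion itself has order $4^{-b}$, so this guarantee ends near $b=\frac12\log_2d$. That paper measures relative gaps of about $0.6\cdot4^b/d$ for $b\le4$, and attributes them to the coordinate lattice becoming coarser than the cells. *Does the undithered quantizer really fall behind once $4^b$ passes $d$?*

For a uniform codebook it can, since every lattice point may sit on a cell boundary. Lloyd–Max cells, however, widen away from the origin, and a lattice drifts out of step with them. Our contributions:

- **No threshold at $4^b=d$** (Theorem 1). The relative gap is polynomially small when $b=O(\log d)$, and vanishes up to $b=(\log d)^{3/2-\varepsilon}$.
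- **The height of the peak** (Theorem 2). Its order is $d^{-1/6}$. It comes from the origin, where the cell width is stationary.
- **Every bit-width** (Proposition 1 and Theorem 3). Lloyd–Max eventually fails, and a fixed alternative codebook does not.
- **A mechanism for arbitrary inputs** (Lemma 2). Cancellation along arithmetic progressions transfers to Rademacher sums with arbitrary weights.

Table 1: Worst-case excess distortion relative to Haar rotation with Lloyd–Max.

| scheme | relative excess | vanishes for |
|---|---|---|
| one RHT with dither (Feng et al., 2026) | $o(1)$ | $b,d\to\infty$ |
| two-RHT, Lloyd–Max (Anonymous, 2027) | $O(B4^b/d)$ | $b\le(\frac12-\varepsilon)\log_2d$ |
| two-RHT, Lloyd–Max (Theorem 1) | $O\big(e^{-c\log^3d/(b+\log d)^2}\log^2d\big)$ | $b\le(\log d)^{3/2-\varepsilon}$ |
| two-RHT, fixed codebook (Theorem 3) | $O(d^{-1/6})$ | every $b$ |

**What is not new.** The description of optimal quantizers by a compander goes back to Panter & Dite (1951), and Fourier expansion of quantization error is standard (Sripad & Snyder, 1977). The exponential-sum estimates are quoted. For fewer than $d^{2/5}$ levels we use the bound of Anonymous (2027).

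## 2 Setting

Throughout, $d$ is a power of 2 larger than an absolute constant. The constants $c,C>0$, and those implicit in $O$, $\lesssim$ and $\asymp$, are absolute. Write $e(t)=e^{2\pi it}$, and let $G$ be standard Gaussian.

The two-RHT is $\Pi=HD_2HD_1$, where $H$ is the normalized Walsh–Hadamard matrix and $D_1,D_2$ are independent diagonal matrices of uniform signs. For a unit vector $u$, let $S_u=\sum_j\eta_ju_j$ with independent uniform signs $\eta_j$, and put $\rho=\|u\|_4^2$. For a unit input $x$, every coordinate $Y$ of $\sqrt d\,\Pi x$ satisfies
$$Y\overset d=S_u,\qquad u=HD_1x,\qquad \mathbb E\rho^2\le3/d\tag{1}$$
(Anonymous, 2027, Proposition 1).

Under a Haar rotation the scaled coordinate has law $P_d$, with density proportional to $e^{-V}$, where
$$V(y)=-\tfrac{d-3}2\log(1-y^2/d),\qquad |y|<\sqrt d.$$
This law is also a mixture of laws of sums $S_u$ (ibid., Lemma 4). So all these variables satisfy Hoeffding's bound $\Pr(S_u\ge t)\le e^{-t^2/2}$ for $t\ge0$.

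Let $N$ be even and $b=\log_2N$. Let $L(y)$ be the squared distance from $y$ to the $N$-point Lloyd–Max codebook of $P_d$. This codebook is unique, hence symmetric (Kieffer, 1983). We study
$$D^{\rm Haar}(N)=\mathbb E_{P_d}L,\qquad \mathrm{rel}(N,x)=\frac{\mathbb EL(Y)}{D^{\rm Haar}(N)}-1.$$
Theorem 1 of Anonymous (2027) states that $|\mathbb EL(Y)-D^{\rm Haar}(N)|\le56B/d$. Since $P_d$ has bounded density, $D^{\rm Haar}(N)\gtrsim N^{-2}$, and therefore
$$|\mathrm{rel}(N,x)|\lesssim BN^2/d.\tag{2}$$

## 3 Distortion transfer at high rate

We first locate every cell to a small fraction of its width. Put
$$f(y)=\int_0^ye^{-V/3},\qquad a=(f')^{-2},\qquad R=\min\big(\lceil\sqrt{5\log N}\rceil+1,\ \lfloor\log d\rfloor\big),$$
$$W(z)=\mathrm{dist}(z,\mathbb Z+\tfrac12)^2=\tfrac1{12}+W_0(z),\qquad W_0(z)=\sum_{n\ge1}\frac{\cos2\pi nz}{\pi^2n^2}.$$

**Lemma 1 (Phase of the Lloyd–Max loss).** *For every even $N$, $B\lesssim\log N$ and $L(y)\le y^2+4$. If $N\ge d^{2/5}$, there is $\lambda>0$ with $N/\lambda=\sqrt{6\pi}+O(e^{-R^2/6}+1/d)$ such that*
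$$\lambda^2L(y)=a(y)W(\lambda f(y))+O\big(R^5\lambda^{-1}e^{y^2/2}\big)\qquad(|y|\le R).$$

The gap is thus governed by the phases $e(n\lambda f(S_u))$. For flat $u$, their means are classical exponential sums. For general $u$ there is no lattice to sum over, and the next lemma supplies one. For $v>0$ define
$$K_v(F)=v\sup_y\Big|\sum_{l\ge0}F(y-lv)\Big|.$$

**Lemma 2 (Progression lemma).** *Let $T\ge d$. Let $F:\mathbb R\to\mathbb C$ vanish outside $[s,s+2]$, and suppose that $e(-\xi y)F(y)$ is $T$-Lipschitz for some real $\xi$. Then for every unit $u\in\mathbb R^d$,*
$$|\mathbb EF(S_u)|\lesssim\sqrt{\log T}\;\Pr(S_u>s)\sup_{d^{-1/2}\le v\le4\rho}K_v(F)+\frac1T.$$

The Lipschitz constant enters only through $\sqrt{\log T}$, whereas a Wasserstein bound is linear in it.

**Theorem 1 (No threshold at $4^b=d$).** *For every even $N$ with $\log N\le(\log d)^{3/2}$ and every unit $x$,*
$$|\mathrm{rel}(N,x)|\le C(\log d)^2\exp\Big(-c\,\frac{(\log d)^3}{(\log Nd)^2}\Big).$$

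**Theorem 2 (Height of the peak).**

*(a) For every even $N\le d$ and every unit $x$,*
$$|\mathrm{rel}(N,x)|\lesssim d^{-1/6}+\sqrt{N\log d/d}.$$

*(b) Let $N_d$ be the even integer nearest to $\sqrt{3\pi d/2}$. Then $\mathrm{rel}(N_d,\mathbf e_1)=(c_*+o(1))d^{-1/6}$, where*
$$c_*=\frac{12\,(18/\pi)^{1/3}\,\Gamma(4/3)\,\zeta(7/3)}{\pi^2\sqrt{2\pi}}\approx1.10.$$

*Hence the maximum of $|\mathrm{rel}(N,x)|$ over unit $x$ and even $N\le d^{2/3}/\log d$ is $\Theta(d^{-1/6})$.*

*Proof outline (Sections A.3–A.5).* We expand $W_0$, apply Lemma 2, and bound the resulting exponential sums. At $N=N_d$, the central cells are as wide as the lattice spacing. Since $f(y)\approx y-y^3/18$, lattice and cells stay aligned only on a window $|y|\lesssim d^{-1/6}$, whose probability gives the size of the peak. □

Curvature is essential. Consider the uniform codebook $\frac2{\sqrt d}(\mathbb Z+\frac12)$, truncated at $\pm2\sqrt{\log d}$. The input $\mathbf e_1$ has distortion at least $1/d$, against $(1+o(1))/(3d)$ under Haar. Lloyd–Max meets the same factor 3 much later.

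**Proposition 1 (Lloyd–Max eventually fails).** *As $d\to\infty$,*
$$\liminf_{N\to\infty}\ \sup_{x\ \text{2-sparse, unit}}\mathrm{rel}(N,x)\ge2-o(1).$$

The remedy is to stop the curvature of the phase from growing with $N$.

**Theorem 3 (Every bit-width).** *For every even $N$ there is an explicit symmetric $N$-point codebook $\mathcal C$, depending only on $N$ and $d$, such that for every unit $x$,*
$$\mathbb E\,\mathrm{dist}(Y,\mathcal C)^2\le(1+Cd^{-1/6})\,D^{\rm Haar}(N).$$

## 4 Comparison with reported gaps

We ran no experiments, but the reported values can be placed against Theorem 2. The tabulated gaps of Anonymous (2027) have $b\le4$ and $d\ge64$, so $4^b/d\le4$. They all lie before the resonance at $4^b/d=3\pi/2\approx4.71$. The largest, 41%, occurs at $d=64$ with 16 levels. In that dimension the resonance is at about 17.4 levels, and the leading term in Theorem 2(b) is 55%. The reported growth is therefore consistent with the rising side of the peak.

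## 5 Related work

**Structured rotations.** Zilca & Mendelson (2026) and Ben-Basat et al. (2026) bound Kolmogorov and Wasserstein distances for two-RHT coordinates. Anonymous (2027) obtains the faster rate $1/d$ for the loss. These bounds are additive, and exceed the distortion when $4^b\gg d$. Feng et al. (2026) and Lin et al. (2026) treat high rates with a single transform by using dither. Here the codebook is fixed and the signs are the only randomness.

**Quantization theory and oscillatory sums.** Delattre et al. (2004) give first-order asymptotics for individual optimal cells. Lemma 1 needs second-order accuracy, because errors in the widths accumulate in the phase. Lemma 2 starts from a discrete integration by parts, as in Stein's method. It is close in spirit to almost-periodicity of convolutions (Croot & Sisask, 2010). The characteristic-function bound in Section A.4 follows Esseen's (1966) argument for concentration functions. The removal of zeros of derivatives before applying Vinogradov's estimate follows Matomäki et al. (2022).

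## 6 Limitations and conclusion

**Limitations.** (1) Our upper bounds are asymptotic and certify no particular small dimension. (2) We do not locate the bit-width at which Lloyd–Max first fails. The exponent $3/2$ comes from Vinogradov's method. (3) Sharpness in Theorem 2 is over even $N$, and $N_d$ is not a power of 2. (4) We do not claim that the exponent in Theorem 3 is optimal. (5) Distortion is always averaged over the signs.

**Conclusion.** A lattice much coarser than the cells does no harm if its points fall at evenly distributed positions within the cells they meet. The varying widths of Lloyd–Max cells ensure this, on average over the signs and for every input, far past $4^b=d$.

## A Proofs

We quote three estimates. The first two are Theorems 5.9 (rescaled) and 5.13 of Titchmarsh (1986). The third is Vinogradov's, as stated in Matomäki et al. (2022, Lemma 4.1).

**(E1)** If $\Lambda\le|\psi''|\le\beta\Lambda$ on an interval $I$, and $P$ is a progression of step $v$, then
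$$v\Big|\sum_{y\in P\cap I}e(\psi(y))\Big|\lesssim\beta v|I|\Lambda^{1/2}+\Lambda^{-1/2}+v.$$

**(E2)** If $\Lambda\le|g^{(5)}|\le\beta\Lambda$ on an interval $I$ of length at most $X$, then
$$\Big|\sum_{t\in\mathbb Z\cap I}e(g(t))\Big|\lesssim1+\beta^{1/8}X\Lambda^{1/30}+X^{7/8}\Lambda^{-1/30}.$$

**(E3)** Let $X\ge2$, $\mu\ge X^4$ and $\alpha\ge1$, with $(\log\alpha)(\log\mu)^2<10^{-3}(\log X)^3$. Let $g$ be smooth on an interval $I\subset[X,2X]$, with $\alpha^{-j^3}\mu\le t^j|g^{(j)}(t)|/j!\le\alpha^{j^3}\mu$ for $1\le j\le10\lceil\log\mu/\log X\rceil+1$. Then
$$\Big|\sum_{t\in\mathbb Z\cap I}e(g(t))\Big|\lesssim\alpha X\exp\big(-2^{-18}(\log X)^3/(\log\mu)^2\big).$$

By partial summation, inserting a weight into such sums costs a factor of its supremum plus its total variation.

We also use the following elementary facts. We have $V'(y)\ge y/2$ for $y\ge0$. For complex $|z|\le R+10$, $V(z)=z^2/2+O(R^4/d)$, $|V'|\lesssim R$ and $|V''|+|V'''|\lesssim1$. Finally, $\int e^{-V}=\sqrt{2\pi}+O(1/d)$ and $\int e^{-V/3}=\sqrt{6\pi}+O(1/d)$.

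### A.1 Proof of Lemma 1

Let $0=t_0<\dots<t_m=\sqrt d$, with $m=N/2$, be the cell boundaries. The cell $[t_{i-1},t_i]$ has length $\ell_i$, midpoint $s_i$ and centroid $c_i$. Optimality gives
$$t_i-c_i=c_{i+1}-t_i\qquad(1\le i<m).\tag{3}$$

*Step 1 (crude bounds).* The density decreases, so $c_i\le s_i$ and
$$\ell_i/2\le t_i-c_i=c_{i+1}-t_i\le\ell_{i+1}/2.$$
Since $V'(t+z)\ge z/2$, the overshoot above any $t\ge0$ is stochastically smaller than $\sqrt2|G|$. Hence $c_{i+1}-t_i\le2$ for $0\le i<m$. This gives $L(y)\le y^2+4$, and $\ell_i\le4$ for $i<m$.

If $t_{i-1}\ge1$ and $i<m$, comparison with a density proportional to $e^{-y/2}$ gives $s_i-c_i\gtrsim\ell_i^2$. By (3), $\ell_{i+1}-\ell_i\gtrsim\ell_i^2$, so $1/\ell_i-1/\ell_{i+1}\gtrsim1$. Summing,
$$m-i\lesssim1/\ell_i\qquad(t_{i-1}\ge1).\tag{4}$$
Thus $B\lesssim1+\sum_{i<m}1/(m-i)\lesssim\log N$.

From now on $N\ge d^{2/5}$. At most $1+1/\ell_1$ cells meet $[0,1)$, so (4) also gives $\ell_1\lesssim1/N$.

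*Step 2 (an almost conserved quantity).* Put $\kappa_i=\ell_if'(s_i)$ and $\lambda=1/\kappa_1\gtrsim N$. We claim that
$$\lambda\kappa_i=1+O(R^4\ell_i^2)\qquad(t_{i-1}\le R+1).\tag{5}$$
Suppose inductively that $\lambda\kappa_j\in[\frac12,2]$ for $j\le i$, and that $t_i\le R+1$. Then $\ell_i\lesssim e^{(R+1)^2/6}/N\le N^{-1/7}$. The density varies by a bounded factor on $[t_i,t_i+1/R]$, so $c_{i+1}-t_i\gtrsim\min(\ell_{i+1},1/R)$. By (3) this is at most $\ell_i$, and hence $\ell_{i+1}\lesssim\ell_i$.

For $j=i,i+1$, Taylor expansion gives $c_j=s_j-V'(s_j)\ell_j^2/12+O(R^3\ell_j^4)$. Write $\ell=(\ell_i+\ell_{i+1})/2=s_{i+1}-s_i$ and $\Delta=\ell_{i+1}-\ell_i$. Then (3) becomes
$$\Delta=\tfrac16\big(V'(s_i)\ell_i^2+V'(s_{i+1})\ell_{i+1}^2\big)+O(R^3\ell^4).$$
In particular $\Delta=O(R\ell^2)$. Substitute $\ell\mp\Delta/2$ for the two lengths. The cross term is $\frac16(V'(s_{i+1})-V'(s_i))\ell\Delta=O(R\ell^4)$. By the trapezoid rule,
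$$\frac\Delta\ell=\frac\ell6\big(V'(s_i)+V'(s_{i+1})\big)+O(R^3\ell^3)=\frac{V(s_{i+1})-V(s_i)}3+O(R^3\ell^3).$$
Also $\log(\ell_{i+1}/\ell_i)=\Delta/\ell+O((\Delta/\ell)^3)$. Therefore $\log(\kappa_{i+1}/\kappa_i)=O(R^3\ell_i^3)$. The lengths increase, so $\sum_{j\le i}\ell_j^3\le(R+1)\ell_i^2$. Summing closes the induction and proves (5).

*Step 3 (the phase).* By (5) and the midpoint rule, $\lambda(f(t_i)-f(t_{i-1}))=1+O(R^4\ell_i^2)$. Hence $\lambda f(t_i)=i+O(R^5\ell_i)$. For $y$ in cell $i$ we have $\lambda f'(y)\asymp1/\ell_i$, and so
$$\lambda f'(y)(y-c_i)=\lambda f(y)-i+\tfrac12+O(R^5\ell_i).$$
Since $\lambda f(y)$ is within $O(R^5\ell_i)$ of $[i-1,i]$, the square of the right side is $W(\lambda f(y))+O(R^5\ell_i)$. Multiplying by $a(y)$ gives the stated expansion.

Finally, take the first $i$ with $t_{i-1}\ge R$. By (4) and (5), $m-i\lesssim\lambda e^{-R^2/6}$. Also $f(\sqrt d)-f(t_i)\lesssim e^{-R^2/6}$ and $1/\lambda\lesssim e^{-R^2/6}$. Thus $N/\lambda=2f(\sqrt d)+O(e^{-R^2/6})$. □

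### A.2 Proof of the progression lemma (Lemma 2)

Assume $u_j\ge0$ and write $S=S_u$. Let $J=\{j:\frac1{2\sqrt d}\le u_j\le2\rho\}$. The smaller weights contribute at most $\frac14$ to $\sum u_j^2$. The larger ones contribute at most $\|u\|_4^4/(4\rho^2)=\frac14$. So $\sigma^2:=\sum_Ju_j^2\ge\frac12$. Let $K$ be the supremum in the statement.

*Step 1 (an identity).* For $j\in J$ and $v=2u_j$, put
$$F_j(y)=v\Big(\tfrac12F(y)+\sum_{l\ge1}F(y-lv)\Big).$$
This is the average of two sums occurring in $K_v(F)$, so $|F_j|\le K$. It vanishes for $y\le s$, and
$$F_j(y+u_j)-F_j(y-u_j)=u_j\big(F(y+u_j)+F(y-u_j)\big).$$
Taking $y=S-\eta_ju_j$ gives $\mathbb E[\eta_jF_j(S)]=u_j\mathbb EF(S)$. Hence
$$\sigma^2\,\mathbb EF(S)=\mathbb EZ(S),\qquad Z(y):=\sum_{j\in J}\eta_ju_jF_j(y).$$

*Step 2 (a union bound).* For fixed $y$, Hoeffding's inequality for the real and imaginary parts gives $\Pr(|Z(y)|>10K\sqrt{\log T})\le4T^{-25}$.

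At most $2/v+1$ terms of $F_j$ are active at any point, and $v\le2$. So $e(-\xi y)F_j(y)$ is $4T$-Lipschitz and bounded by $4T$. Consequently $|Z|$ is $4T^2$-Lipschitz and bounded by $4T^2$.

Take a grid of spacing $T^{-3}$ in $[-\sqrt d,\sqrt d]$, an interval that contains $S$. Outside an event of probability $O(T^{-21})$, the Hoeffding bound holds at every grid point. Then $|Z(S)|\le10K\sqrt{\log T}+4/T$. Since $Z(S)=0$ unless $S>s$, the lemma follows. □

### A.3 Reduction to oscillatory means

*A weighted Berry–Esseen bound.* The Kolmogorov distance between $S_u$ and $G$ is at most $\|u\|_3^3\le\rho$. Let $h$ be even, with $|h(0)|+\mathrm{Var}_{[0,t]}h\lesssim e^{t^2/3}$ for all $t\ge0$. Integration by parts gives
$$|\mathbb Eh(S_u)-\mathbb Eh(G)|\lesssim\int_0^\infty\min(\rho,e^{-t^2/2})\,|dh(t)|\lesssim\int_{\sqrt{2\log(1/\rho)}}^\infty te^{-t^2/6}dt=3\rho^{1/3}.\tag{6}$$

*The Haar side.* Let $N\ge d^{2/5}$. By the tail bound, the error in Lemma 1 has mean $O(R^7/N)$ over $|y|\le R$, under $P_d$ and under every $S_u$. Since $ae^{-V}=f'$, the substitution $z=\lambda f(y)$ gives
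$$\lambda^2\,\mathbb E_{P_d}[L;\,|y|\le R]=\sqrt3/12+O(d^{-1/3}).\tag{7}$$

*The gap.* Suppose also that $\log N\le(\log d)^{3/2}$, so that $R-1\ge\sqrt{5\log N}$. Choose a smooth even $\chi\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(y-k)=1$. Put $a_k=\chi(\cdot-k)a$ and $A=\sum_{|k|<R}a_k$.

The region $|y|>R-1$ has probability at most $2N^{-5/2}$, and there $\lambda^2L+A\lesssim N^2y^2$. By the tail bound it contributes $O(N^{-1/2}\log N)$. Also $\mathbb EA(G)=\sqrt3+O(d^{-1/3})$. Thus
$$\mathrm{rel}(N,x)=4\sqrt3\,\mathbb E[A(Y)W_0(\lambda f(Y))]+\frac{\mathbb EA(Y)-\mathbb EA(G)}{\sqrt3}+O(d^{-0.18}).\tag{8}$$

For fixed $u$, define $I_k(\mu)=\mathbb E[a_k(S_u)e(\mu f(S_u))]$. The supremum and variation of $a_k$ are at most $e^{k^2/3+O(k+1)}$ for $k\ge0$, and $\Pr(S_u>k-1)\le e^{-k^2/2+O(k+1)}$. In particular
$$|I_k(\mu)|=|I_{-k}(\mu)|\le e^{-k^2/6+O(k+1)}.\tag{9}$$
Harmonics of $W_0$ with $n>N$ therefore contribute $O(1/N)$. By (1), (6) and (8),
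$$|\mathrm{rel}(N,x)|\lesssim d^{-1/6}+\mathbb E_u\sum_{n\le N}n^{-2}\sum_{0\le k<R}|I_k(n\lambda)|.\tag{10}$$
Lemma 2 applies to each term, with $s=k-1$ and $T=N^4$.

### A.4 Proof of Theorem 2

**Part (a).** For $N<d^{2/5}$, use (2) and $B\lesssim\log N$. Otherwise use (10), and write $\mu=n\lambda\gtrsim d^{2/5}$.

*Step 1 (away from the origin).* For $k\ge2$ we have $|f''|=e^{-k^2/6+O(k)}$ on $[k-1,k+1]$. By (E1) and Lemma 2,
$$|I_k(\mu)|\lesssim\sqrt{\log N}\,e^{-k^2/12+O(k)}\big(\rho\mu^{1/2}+\mu^{-1/2}\big)+N^{-4}.$$

*Step 2 (Fourier transform near the origin).* For $k\in\{0,1\}$ let $F=a_k\,e(\mu f)$. On its support, $\frac12\le f'\le1$, $|f''|\asymp|y|$ and $1-f'\le y^2/2$. For $\xi\notin[\mu/4,2\mu]$, two integrations by parts give $|\hat F(\xi)|\lesssim(\mu+|\xi|)^{-2}$. For $\xi\in[\mu/4,2\mu]$ we claim
$$|\hat F(\xi)|\lesssim\min\big(\mu^{-1/3},\ \mu^{-1/4}|\xi-\mu|^{-1/4}\big).\tag{11}$$
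By the second-derivative test for integrals, the range $|y|\ge\delta$ contributes $O((\mu\delta)^{-1/2})$. The rest contributes $O(\delta)$, so $\delta=\mu^{-1/3}$ gives the first bound. The second is smaller only if $|\xi-\mu|\ge\mu^{1/3}$. In that case take $\delta^2=|\xi-\mu|/\mu$. The first-derivative test bounds the range $|y|\le\delta$ by $O(1/|\xi-\mu|)$, which proves (11).

*Step 3 (inversion).* We have $I_k(\mu)=\int\hat F\varphi$, where $\varphi(\xi)=\prod_j\cos2\pi\xi u_j$. Take $J$ and $\sigma$ from Section A.2, and put $\theta_j=u_j^2/\sigma^2$ and $v_j=2|u_j|\le4\rho$. The weighted AM–GM inequality gives
$$|\varphi(\xi)|\le\sum_{j\in J}\theta_j|\cos2\pi\xi u_j|^{1/\theta_j}\le\sum_{j\in J}\theta_j\exp\big(-\pi^2\,\mathrm{dist}(\xi,v_j^{-1}\mathbb Z)^2\big).$$
Fix $v=v_j$ and integrate its exponential against $|\hat F|$ over $[\mu/4,2\mu]$. If $\mu v\le\frac14$, the distance equals $\xi$, and the integral is $O(1/\mu)$. Otherwise, cut the range into intervals of length $1/v$, starting from $\mu$. The exponential has integral $O(1)$ on each, so (11) gives the bound
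$$\mu^{-1/3}+\sum_{1\le l\le\mu v+1}\mu^{-1/4}(l/v)^{-1/4}\lesssim v^{1/3}+v\mu^{1/2}.$$
Hence $|I_k(\mu)|\lesssim\rho^{1/3}+\rho\mu^{1/2}+1/\mu$. Insert this and Step 1 into (10), and average using (1). This proves (a).

**Part (b).** Put $M=\sqrt d/2$. Lemma 1 gives $\lambda=M+O(M^{1/6})$. For $x=\mathbf e_1$ the weights are flat, so $Y\in M^{-1}\mathbb Z$. By Stirling's formula, at lattice points with $|y|\le R$,
$$a(y)\Pr(Y=y)=\frac{e^{-y^2/6}}{M\sqrt{2\pi}}\big(1+O(R^4/d)\big).$$
The second term of (8) is therefore a Riemann-sum error of size $O(1/M)$, and
$$\mathrm{rel}(N_d,\mathbf e_1)=\frac{4\sqrt3}{\sqrt{2\pi}}\,\Sigma+O(d^{-0.18}),\qquad\Sigma=\frac1M\sum_{y\in M^{-1}\mathbb Z,\ |y|\le R}e^{-y^2/6}W_0(\lambda f(y)).$$

Fix $z_0\ge1$. For $y=M^{-1/3}z$ with $|z|\le z_0$, we have $\lambda f(y)-My\to-z^3/18$ uniformly. Since $My$ is an integer, this range contributes
$$M^{-1/3}\Big(\int_{-z_0}^{z_0}W_0(z^3/18)\,dz+o(1)\Big).$$

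Split the remaining range into dyadic intervals up to 1 and unit intervals beyond. For the $n$-th harmonic, apply (E1) with $v=1/M$. On $[\delta,2\delta]$ we have $\Lambda\asymp nM\delta$, and on $[k,k+1]$ we have $\Lambda=nMe^{-k^2/6+O(k)}$. Including the weight $e^{-y^2/6}$, the total is $O(z_0^{-1/2}M^{-1/3}+n^{1/2}M^{-1/2})$. This is summable against $n^{-2}$.

Let $d\to\infty$ and then $z_0\to\infty$. Using $\int_{\mathbb R}\cos(tz^3)\,dz=\sqrt3\,\Gamma(\frac43)t^{-1/3}$, whose partial integrals are uniformly bounded for $t\ge\pi/9$, we obtain
$$M^{1/3}\Sigma\to\sum_{n\ge1}\frac{\sqrt3\,\Gamma(4/3)}{\pi^2n^2}\Big(\frac9{\pi n}\Big)^{1/3}.$$
This gives $c_*$. □

### A.5 Proof of Theorem 1

Put $\tau=(\log d)^3/(\log Nd)^2\le\log d$. Theorem 2(a) covers $N\le d^{4/5}$, so assume $N>d^{4/5}$. By (9) and (10), $\mathrm{rel}=O(1)$, so we may assume that $\tau$ exceeds a large constant. Let $\varepsilon=e^{-c_0\tau}$, with $c_0$ a small absolute constant.

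*Step 1 (ranges).* In (10), discard the event $\rho>d^{-1/4}$, which has probability at most $3d^{-1/2}$. Also discard all $k$ with $e^{(k+1)^2}>1/\varepsilon$. By (9) these contribute $O(\varepsilon^{1/7})$. For the remaining $k$, $f'\gtrsim\varepsilon$ on $[k-1,k+1]$.

Fix $v\in[d^{-1/2},4\rho]$, and put $X=4/v\in[d^{1/4},4\sqrt d]$. Then $\mu=n\lambda\in[X^{3/2},N^2]$, and
$$r:=10\lceil\log\mu/\log X\rceil+1\lesssim\sqrt{\log d}.$$

*Step 2 (derivatives).* Let $\gamma=(d-3)/6$. By induction, $f^{(j+1)}(y)=(1-y^2/d)^{\gamma-j}Q_j(y)$, where $Q_j$ is a polynomial of degree $j$. Its leading coefficient has modulus $\prod_{0\le i<j}\frac{2\gamma-i}d\ge4^{-j}$ for $j\le r$.

For each $1\le j<r$, remove from $[k-1,k+1]$ the points within $\varepsilon/j^3$ of the real part of a root of $Q_j$. This removes $O(r^2)$ intervals of total length $O(\varepsilon)$. On what remains, $|f^{(j+1)}|\gtrsim\varepsilon\,(\varepsilon/(4j^3))^j$. Cauchy's estimate for $f'$ on unit discs gives $|f^{(j)}|\lesssim j!$.

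Any progression of step $v$ in $[k-1,k+1]$ can be written as $y_0+vt$ with integers $t\in[X,2X]$. Put $g(t)=\mu f(y_0+vt)$. Since $4\le vt\le8$, on each remaining interval
$$\alpha^{-j^3}\mu\le t^j|g^{(j)}(t)|/j!\le\alpha^{j^3}\mu\qquad(1\le j\le r),\qquad\alpha=C\varepsilon^{-2}.$$

*Step 3 (cancellation).* Suppose $\mu\ge X^4$. We have $(\log X)^3/(\log\mu)^2\ge\tau/256$, so (E3) applies for small $c_0$. On each remaining interval it gives
$$v\Big|\sum e(g(t))\Big|\lesssim\varepsilon^{-2}\exp(-2^{-26}\tau)\le\varepsilon.$$
If instead $\mu<X^4$, then $\mu X^{-5}\in[X^{-7/2},X^{-1}]$. Now (E2) gives the bound $O(\varepsilon^{-C}X^{-1/120})$, which is again $O(\varepsilon)$ for small $c_0$.

The removed intervals add $O(\varepsilon+r^2v)$. These bounds hold on all subintervals, so partial summation gives $K_v(a_k\,e(\mu f))\le e^{k^2/3+O(k+1)}r^2\varepsilon$. By Lemma 2,
$$|I_k(\mu)|\lesssim\sqrt{\log N}\,r^2\varepsilon\,e^{-k^2/6+O(k+1)}+N^{-4}.$$
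Then (10) yields $|\mathrm{rel}(N,x)|\lesssim(\log d)^2\varepsilon^{1/7}$. □

### A.6 Proof of Proposition 1

Fix $d$ and let $N\to\infty$, so that $R=\lfloor\log d\rfloor$ and $\lambda\to\infty$. Take
$$x_\theta=\big((\cos\theta+\sin\theta)\mathbf e_1+(\cos\theta-\sin\theta)\mathbf e_2\big)/\sqrt2.$$
Half of the weights $|u_j|$ equal $\sqrt{2/d}\,|\cos\theta|$, and half equal $\sqrt{2/d}\,|\sin\theta|$. So we may write $Y=U\cos\theta+U'\sin\theta$, with $U,U'$ independent normalized sums of $d/2$ signs.

Consider the finitely many functions $\theta\mapsto f(U\cos\theta+U'\sin\theta)$ with $U^2+U'^2\le R^2$. They are analytic on the circle and have mean zero. They generate a free abelian group, with basis $g_1,\dots,g_q$, say. Every nonzero element $g$ is analytic and nonconstant, so it has finitely many critical points and $\int e(\lambda g)\,d\theta\to0$.

By Weyl's criterion, $(\lambda g_l(\theta))_{l\le q}$ becomes equidistributed modulo 1 for uniform $\theta$. Hence there are angles $\theta_N$ at which all these values $\lambda f(Y)$ are within $o(1)$ of integers. Since $W(0)=\frac14$, Lemma 1 gives
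$$\liminf_N\sup_\theta\lambda^2\mathbb EL(Y)\ge\tfrac14\inf_\theta\mathbb E[a(Y);\,U^2+U'^2\le R^2].$$
By the central limit theorem on bounded discs, the right side is at least $\sqrt3/4-o(1)$ as $d\to\infty$.

Let $p$ be the density of $P_d$. Zador's theorem (Graf & Luschgy, 2000, Theorem 6.2) gives $N^2D^{\rm Haar}(N)\to\frac1{12}(\int p^{1/3})^3=\frac{\sqrt3\pi}2+O(1/d)$. So $\limsup_N\lambda^2D^{\rm Haar}(N)\le\sqrt3/12+o(1)$, and the ratio is at least $3-o(1)$. □

### A.7 Proof of Theorem 3

For $N\le d^{3/5}$, take the Lloyd–Max codebook and apply Theorem 2(a). Assume $N>d^{3/5}$.

*Step 1 (construction).* Let $g(y)=e^{-y^2/6}$ and $\omega=d^{-1/10}$. For $j\ge0$, let $y_j$ be the midpoint of the window $[j\omega,(j+1)\omega)$. On that window put
$$w(y)=g(y_j)\Big(1+\frac{d^{3/5}}N(y-y_j)\Big),$$
and extend $w$ evenly. Define
$$\nu=N\Big/\!\int_{\mathbb R}w,\qquad\psi(y)=\nu\int_0^yw,\qquad\mathcal C=\psi^{-1}(\mathbb Z+\tfrac12).$$
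The range of $\psi$ is $(-N/2,N/2)$, so $|\mathcal C|=N$. On window $j$, $\psi''$ is a constant of order $d^{3/5}g(y_j)$, whatever the value of $N$.

By the midpoint rule $\int w=\sqrt{6\pi}+O(\omega^2)$, so $\nu/\lambda=1+O(d^{-1/5})$. Write $L_{\mathcal C}=\mathrm{dist}(\cdot,\mathcal C)^2$. By (7), it suffices to show that $\nu^2\mathbb EL_{\mathcal C}(Y)\le\sqrt3/12+O(d^{-1/6})$.

*Step 2 (tails).* Let $w_*$ be the infimum of $w$ on $[y-1,y+1]$. If $\nu w_*\ge1$, a code point lies within $1/(\nu w_*)$ of $y$. Otherwise $\nu^2L_{\mathcal C}(y)\le w_*^{-2}(y^2+1)$. In both cases $\nu^2L_{\mathcal C}(y)\le e^{y^2/3+O(1+|y|)}$.

Let $R'$ be the multiple of $\omega$ nearest to $\sqrt{1.2\log d}$. Then the range $|Y|>R'$ contributes at most $d^{-1/5+o(1)}$.

*Step 3 (a pointwise bound).* On $[0,R'+\omega]$ we have $w=g\cdot(1+O(\omega(1+y)))$ and $\psi'\gtrsim d^{2/5}$. Put $\delta=d^{-3/10}$. Let $\chi_j$ be the trapezoid function on window $j$ that vanishes within $\delta$ of its ends and equals 1 beyond $2\delta$ from them. For $y\le R'$ in its support, the code point $\psi^{-1}(\lfloor\psi(y)\rfloor+\frac12)$ lies in the same window, within $O(d^{-2/5})$ of $y$. So on $[0,R']$,
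$$\nu^2L_{\mathcal C}\le\frac{w^{-2}}{12}+\sum_j\chi_jw^{-2}W_0(\psi)+Cg^{-2}\Big(1-\sum_j\chi_j\Big)+Cd^{-2/5}g^{-2}.$$

*Step 4 (expectations).* Fix $u$. By symmetry it suffices to bound these four terms. The last contributes $O(d^{-2/5})$.

For the first term, $w^{-2}\mathbf 1_{[-R',R']}$ satisfies the hypothesis of (6). Its Gaussian mean is $(2\pi)^{-1/2}\int_{-R'}^{R'}g^3/w^2$. Since $g^3/w^2=3g-2w+O(\omega^2(1+y^2)g)$, this mean is $\sqrt3+O(d^{-1/5})$. The term contributes $\sqrt3/12+O(\rho^{1/3}+d^{-1/5})$.

For the second term, harmonics $n>d$ contribute $O(1/d)$. For $n\le d$, the function $F=\chi_jw^{-2}e(n\psi)$ is $d^3$-Lipschitz after removing the linear phase $e(n\psi'(y_j)y)$. By (E1), with $\Lambda\asymp nd^{3/5}g(y_j)$,
$$K_v(F)\lesssim g(y_j)^{-2}\big(v\omega\Lambda^{1/2}+\Lambda^{-1/2}+v\big).$$
Apply Lemma 2, using $\Pr(S_u>j\omega)\lesssim g(y_j)^3$ and $\sum_jg(y_j)^{1/2}\lesssim1/\omega$. Summing over $j$, and over $n$ with weights $n^{-2}$, gives $O\big(\sqrt{\log d}\,(\rho d^{3/10}+d^{-1/5})\big)$.

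The third term is supported on strips of length $4\delta$ around the points $j\omega$. The indicator of each strip lies below a trapezoid function with $K_v\lesssim\delta+v$. Lemma 2 with $T=d^3$ bounds the total by $O\big(\sqrt{\log d}\,(\delta+\rho)/\omega\big)$.

Averaging over $u$ with (1), every error is $O(d^{-1/6})$. □
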